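# Replication versus Coding in Large Distributed Caches: A Sharp Storage Threshold at Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a central server that broadcasts to the users of $m$ equal caches. Contents have equal size, each cache serves one request per time-slot, and up to $m$ requests are matched to caches after they arrive. We ask how much extra storage plain replication needs in order to compete with the best coded policy, with no assumption on the distribution of the batch of requests.

The answer is a factor of two. For every request distribution and every $0<\epsilon\le1$, any coded policy with $k$ units of storage per cache and expected rate $R$ can be replaced by one that stores $\lceil(2+\epsilon)k\rceil$ whole contents per cache, uses no coding, and has expected rate $O_\epsilon(R)+6$. The factor two cannot be lowered. For every integer $k\ge2$, there are fully loaded systems with time-varying popularity in which coded storage achieves rate at most $3$, while $2k-3$ units of uncoded storage force a rate polynomial in $m$, even with coded delivery. If the load is bounded away from one, the factor $2+\epsilon$ can be replaced by $1+\epsilon$.

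## I. Introduction

Video services relieve their backbone networks by placing many small caches near their users. Such a cache is limited both in what it can store and in how many users it can serve at once. There are two well-known ways to make a cluster of small caches act like one large cache. One is *coding*, which lets a single transmission help users who want different contents [2]. The other is *flexible matching*, which sends each request to a cache that already holds the content. Matching is much simpler to deploy, so an operator would like to know whether it makes coding redundant.

Moharir and Karamchandani [1] posed this question for a cluster that combines flexible matching with a broadcast link. For independent requests from a fixed Zipf law with exponent above one, they found that an uncoded knapsack policy is order-optimal at all but one cache size. They concluded that flexible matching removes the need for coding. The information-theoretic bounds in the follow-up work [3] also assume Zipf popularity.

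This leaves open whether the conclusion is a property of the network or of the request model. Real requests are correlated, and popularity changes after the caches have been filled. We therefore allow an arbitrary joint distribution for the batch of requests, and compare replication with all policies, including those with nonlinear coded storage.

### A. Contributions

(i) *Converse with coding:* From any coded policy, we extract a short list of contents for each cache and a replica budget for each content. The transmission rate of the policy bounds how often it serves requests outside these lists (Theorem 1). This holds for every request distribution.

(ii) *A replication policy:* We turn the lists into an uncoded policy, *Chain Storage*. With $\lceil(2+\epsilon)k\rceil$ contents per cache, its rate is within a constant factor and an additive constant of the best coded rate at storage $k$ (Theorem 2). The constants depend only on $\epsilon$. Below full load, $\lceil(1+\epsilon)k\rceil$ contents suffice, with a factor that also depends on the load (Theorem 3).

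(iii) *The factor two is necessary:* At full load, coded storage of size $k$ can beat all uncoded storage of size $2k-3$ by a polynomial factor (Theorem 4). This happens with constant cache size, as many contents as caches, and requests that are i.i.d. given the current popularity. So flexible matching does not, in general, make coding redundant.

## II. Setting

There are $m$ caches and $n$ contents $W_1,\dots,W_n$. The contents are independent, uniformly distributed strings of $F$ bits. Storage, rates and entropies are measured in units of $F$ bits. We write $W_B=(W_i)_{i\in B}$.

### A. Storage Model

Cache $v$ stores $Z_v$, an arbitrary function of the contents of size at most $k$, where $k>0$. Storage is *uncoded* if each $Z_v$ is a subset of the bits of the contents.

### B. Request Model

A *batch* $d=(d_1,\dots,d_n)$ contains $d_i$ requests for Content $i$, with $\sum_i d_i\le m$. The batch $D$ in a time-slot has an arbitrary distribution, independent of the contents. The system has *load at most $\rho$* if $\sum_iD_i\le\rho m$ always. It is *fully loaded* if $\sum_iD_i=m$ always.

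### C. Service Model

For each batch $d$, a policy assigns the requests to distinct caches. Let $\sigma_d(v)$ be the content requested at cache $v$, if there is one. The server broadcasts a message $X_d$ of size $R_d$, which is an arbitrary function of the contents. The content $W_{\sigma_d(v)}$ must be recoverable without error from $Z_v$ and $X_d$.

A request that is served by the broadcast alone can be assigned to any unused cache. Hence there is no loss in assuming that every request is assigned.

### D. Goal

Let $R^*(k)$ be the infimum of $\mathbb E[R_D]$ over all $F$ and all policies with storage $k$.

In a *replication policy*, the caches store whole contents and the server broadcasts whole contents. Every request that the broadcast does not cover is matched to a cache storing its content. Let $R_{\rm rep}(K)$ be the least expected rate of such a policy with $K$ contents per cache.

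We want to know how large $K/k$ must be for $R_{\rm rep}(K)=O(R^*(k)+1)$ to hold in every system.

## III. Preliminaries

We use the deficiency form of Hall's theorem. In a bipartite graph, a maximum matching leaves exactly $\max_N(|N|-|\Gamma(N)|)$ left vertices unmatched. Here $N$ ranges over sets of left vertices and $\Gamma(N)$ is the neighborhood of $N$.

We also need a fact about random cycles. Mark $s$ of the $m$ caches, and arrange all the caches in a uniformly random cyclic order. The *arc* of a marked cache consists of that cache and those that follow it, up to but excluding the next marked cache.

**Lemma 1.** Fix $t<s$ marked caches, and let $y$ be the fraction of all caches that lie in their arcs. For every integer $a\ge1$,
$$\mathbb E[y^a]\le\min\left\{\left(\frac{t+a}{s}\right)^a,\ \left(\frac sa\right)^{s-t}\right\}.$$

## IV. Main Results and Discussion

The theorems are proved in Section V and the lemmas in the Appendix.

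### A. Converse with Coding

Fix a policy, and give each cache $v$ a *list* $A_v$ of contents. A request assigned to $v$ is a *miss* if its content is not in $A_v$. The number of misses for Content $i$ in batch $d$ is
$$u_i(d)=|\{v:\sigma_d(v)=i,\ i\notin A_v\}|.$$

**Theorem 1.** Consider any request distribution and any policy with storage $k$ and expected rate $R$. For every $0<\delta\le1/4$, there are lists $A_v$ and integer budgets $r_i\ge0$ such that
$$|A_v|\le\frac{k}{1-2\delta}\quad\text{for all }v,\qquad\sum_{i=1}^n r_i\le4mk,$$
and
$$\mathbb E\sum_{i=1}^n\min\left\{1,\frac{u_i(D)}{r_i+1}\right\}\le\frac{2(4+\ln(1/\delta))}{\delta}\,R.\tag{1}$$

**Remark 1.** The theorem does not say that misses are rare. Under the scheme of [2] with small caches, almost every request is a miss. It says that the misses for a content are usually few compared with its budget. As in the knapsack problem of [1], the budgets share a capacity proportional to the total storage.

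### B. The Replication Policy

The policy is built from the lists, budgets and assignments $\sigma_d$ of Theorem 1.

*1) Storage Policy: Chain Storage*

**Part 1.** Arrange the caches in a uniformly random cyclic order. Each cache stores its own list and the list of its successor.

**Part 2.** Give each cache $b\ge1$ spare slots. Make $q_i$ spare copies of Content $i$, where $\sum_iq_i\le bm/2$. Place all these copies in distinct spare slots, uniformly at random and independently of Part 1. We will take $q_i$ to be a small multiple of $r_i$, rounded down.

*2) Matching Policy: Shift and Match*

Start from $\sigma_d$. Remove the misses and mark their caches. This cuts the cycle into as many arcs as there are misses.

Any one cache in an arc $v_0,v_1,\dots,v_l$ can now be made idle. To free $v_j$, move the requests at $v_1,\dots,v_j$, where present, to $v_0,\dots,v_{j-1}$. None of these requests is a miss, so each new cache stores the required content. Thus each arc can serve one miss whose content has a spare copy anywhere in that arc.

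The server broadcasts a smallest set of contents for which the remaining misses can be matched to arcs in this way.

**Theorem 2.** There is an absolute constant $C$ such that, for all $m,n,k$, every request distribution, and every $0<\epsilon\le1$,
$$R_{\rm rep}\big(\lceil(2+\epsilon)k\rceil\big)\le\frac{C\ln(2/\epsilon)}{\epsilon^2}\,R^*(k)+6.$$

In particular, the theorem covers the i.i.d. model of [1] at full load, with any popularity distribution. It also extends to request distributions that are not known in advance.

**Corollary 1.** Suppose that one policy with storage $k$ has expected rate at most $R$ under every distribution in a family $\mathcal P$. Let $0<\epsilon\le1$. Then one randomized replication policy with $\lceil(2+\epsilon)k\rceil$ contents per cache has expected rate at most $C\epsilon^{-2}\ln(2/\epsilon)R+6$ under every distribution in $\mathcal P$.

The family may consist of all i.i.d. request laws, or of all fixed batches.

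The successor's list is used only to move idle capacity to where it is needed. If a constant fraction of the caches is always idle, it can be dropped.

**Theorem 3.** There is an absolute constant $C$ such that, for every request distribution with load at most $\rho<1$ and every $0<\epsilon\le1$,
$$R_{\rm rep}\big(\lceil(1+\epsilon)k\rceil\big)\le\frac{C\ln(2/\epsilon)}{\epsilon^2(1-\rho)^2}\,R^*(k).$$

**Remark 2.** Flexible matching is essential for these results. Suppose instead that users are attached to fixed caches, with $n=m$, uniform popularity and $k=\sqrt m$. Coding then achieves rate $O(\sqrt m)$ [2], whereas replication with storage $O(k)$ has rate $\Omega(m)$.

### C. The Factor Two Is Necessary

**Theorem 4.** For every integer $k\ge2$, there is a constant $c_k>0$ and there are fully loaded systems, with $n=m$ arbitrarily large, such that:

(a) $R^*(k)\le3$.

(b) Every policy with uncoded storage of size $2k-3$ has expected rate at least $c_k\,m^{1/(16k)}$, even if its broadcast is coded.

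In these systems, a popularity vector is drawn at random in each time-slot, and the $m$ requests are drawn i.i.d. from it.

**Remark 3.** For any $\alpha<2$, we have $\lceil\alpha k\rceil\le2k-3$ for large $k$. So Theorem 2 fails with $\alpha$ in place of $2+\epsilon$, whatever the multiplicative and additive constants. Taking $k=3$ gives a polynomial coding gain at equal storage. This does not contradict [1], where popularity is fixed.

## V. Proofs

### A. Proof of Theorem 1

We run the policy on independent batches $D_1,D_2,\dots$, keeping the contents and the caches fixed. Write
$$D^t=(D_1,\dots,D_t),\qquad X^t=(X_{D_1},\dots,X_{D_t}),\qquad Y^t=(D^t,X^t).$$
The idea is to observe each content only for as long as the broadcasts reveal little about it. A cache that decodes the content during this period must spend almost a full unit of storage on it.

**Step 1: Grouping the contents.** For $B\subseteq[n]$, let
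$$\varphi_t(B)=H(X^t\mid W_B,D^t).$$
The increment $\varphi_{t+1}(B)-\varphi_t(B)$ equals $H(X_{D_{t+1}}\mid W_B,D_{t+1},Y^t)$. It is nonincreasing in $t$, because the batches are i.i.d. and conditioning reduces entropy. Hence $\varphi_t(B)/t$ is nonincreasing.

Fix a horizon $T$, and let $B_0=\emptyset$. For $1\le t\le T$, let $B_t$ minimize
$$\varphi_t(B)+\delta|B|\quad\text{over all }B\supseteq B_{t-1}.$$
Put $B_{T+1}=[n]$. The groups $G_t=B_{t+1}\setminus B_t$, for $0\le t\le T$, partition the contents.

Comparing $B_t$ with $B_{t-1}$ gives, for $1\le t\le T$,
$$\frac{\delta|G_{t-1}|}{t}\le\frac{\varphi_t(B_{t-1})-\varphi_t(B_t)}{t}\le\frac{\varphi_t(B_{t-1})}{t}-\frac{\varphi_{t+1}(B_t)}{t+1}.$$
The right side telescopes, and $\varphi_1(\emptyset)\le R$. Therefore
$$\sum_{t=0}^T\frac{|G_t|}{t+1}\le\frac R\delta+\frac n{T+1}.\tag{2}$$

Now let $1\le t\le T$ and $A\subseteq G_t$. Comparing $B_t$ with $B_t\cup A$ gives
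$$I(W_A;X^t\mid W_{B_t},D^t)=\varphi_t(B_t)-\varphi_t(B_t\cup A)\le\delta|A|.$$
Since $W_A$ is independent of $(W_{B_t},D^t)$,
$$H(W_A\mid Y^t,W_{B_t})\ge(1-\delta)|A|.\tag{3}$$

Define the storage that cache $v$ spends on group $t$ by
$$k_{v,t}=I(Z_v;W_{G_t}\mid Y^t,W_{B_t}).$$
This is at most $H(Z_v\mid Y^t,W_{B_t})-H(Z_v\mid Y^{t+1},W_{B_{t+1}})$. Summing over $t$,
$$\sum_{t=0}^Tk_{v,t}\le H(Z_v)\le k.\tag{4}$$

**Step 2: The lists.** Let $\kappa=\ln(1/\delta)$ and $p_{iv}=\mathbb P(\sigma_D(v)=i)$. For $i\in G_t$ with $t\ge1$, put $i$ in $A_v$ if and only if $p_{iv}\ge\kappa/t$. Contents in $G_0$ appear in no list.

Let $A=A_v\cap G_t$. With probability at least $1-e^{-\kappa}=1-\delta$, a given $i\in A$ is assigned to $v$ in one of the first $t$ batches. This event depends only on $D^t$, and when it occurs, $(Z_v,Y^t)$ determines $W_i$. Hence
$$H(W_A\mid Z_v,Y^t)\le\delta|A|.$$
Together with (3), this gives $k_{v,t}\ge(1-2\delta)|A|$. By (4), $|A_v|\le k/(1-2\delta)$.

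**Step 3: The budgets.** Put $r_i=0$ for $i\in G_0$. For $i\in G_t$ with $t\ge1$, let $S_i$ be the set of caches to which Content $i$ is assigned in the first $t$ batches. Let $r_i$ be an integer median of $|S_i|$, so that
$$\mathbb P(|S_i|\ge r_i)\ge\tfrac12,\qquad\mathbb P(|S_i|\le r_i)\ge\tfrac12.$$

Order $G_t$ by nonincreasing $r_i$. For a fixed value of $D^t$, let $h_i\in[0,1]$ be the entropy of $W_i$ given $X^t$, $W_{B_t}$ and the earlier contents of $G_t$. Thus $h_i$ is a function of $D^t$.

Expand $k_{v,t}$ by the chain rule in this order. For a fixed value of $D^t$, the term for Content $i$ is nonnegative, and it equals $h_i$ if $v\in S_i$. Summing over $v$,
$$\sum_vk_{v,t}\ge\sum_{i\in G_t}\mathbb E\big[h_i|S_i|\big]\ge\sum_{i\in G_t}r_i\left(\mathbb E[h_i]-\tfrac12\right).$$
By (3), the average of $\mathbb E[h_i]$ over any initial segment of $G_t$ is at least $1-\delta$. Since the $r_i$ are nonincreasing, summation by parts gives $\sum_{i\in G_t} r_i\mathbb E[h_i]\ge(1-\delta)\sum_{i\in G_t} r_i$. Therefore
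$$\sum_vk_{v,t}\ge\left(\tfrac12-\delta\right)\sum_{i\in G_t}r_i.$$
Summing over $t$ and using (4) yields $\sum_ir_i\le4mk$.

**Step 4: The misses.** Fix $i\in G_t$ with $t\ge1$. Write $r=r_i$ and $\bar u=\mathbb E\min\{u_i(D),r+1\}$.

Let $N_\tau$ be the set of caches with a miss for Content $i$ in batch $\tau$. If there are more than $r+1$ of them, keep only the $r+1$ of lowest index. Put $U_0=\emptyset$ and $U_\tau=N_1\cup\dots\cup N_\tau$. Since $|N_\tau|\le r+1$,
$$\sum_{\tau=1}^t\mathbf 1\{|U_{\tau-1}|\le r\}\,\big(|U_\tau|-|U_{\tau-1}|\big)\le2r+1.\tag{5}$$

Every $v\in U_{\tau-1}$ has $i\notin A_v$, so $p_{iv}<\kappa/t$. Thus, given a history with $|U_{\tau-1}|\le r$, the expected increment in (5) is at least $\bar u-r\kappa/t$. Also, $U_{\tau-1}\subseteq S_i$, so each indicator in (5) equals one with probability at least $1/2$. Taking expectations gives
$$\frac t2\left(\bar u-\frac{r\kappa}t\right)\le2r+1.$$
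(If the bracket is negative, this is trivial.) Hence
$$\mathbb E\min\left\{1,\frac{u_i(D)}{r_i+1}\right\}=\frac{\bar u}{r+1}\le\frac{\kappa+4}t\le\frac{2(\kappa+4)}{t+1}.$$
The final bound is trivial for $t=0$. By (2), the left side of (1) is therefore at most
$$2(\kappa+4)\left(\frac R\delta+\frac n{T+1}\right).$$
There are only finitely many choices of lists and budgets that satisfy the size constraints. Letting $T\to\infty$ proves (1). ∎

### B. Proof of Theorem 2

The following lemma bounds the rate of Shift and Match for a fixed batch.

**Lemma 2.** There is an absolute constant $C_0$ with the following property. Fix the lists, the numbers $b$ and $q_i$ with $\sum_iq_i\le bm/2$, and a batch together with its assignment. Averaged over the random placement, the number of contents broadcast by Shift and Match is at most
$$C_0\sum_i\min\left\{1,\frac{u_i}{q_i+1}\right\}+6.$$

Take a policy with storage $k$ and expected rate $R$. Apply Theorem 1 with $\delta=\epsilon/10$, so that $|A_v|\le(1+\epsilon/4)k$. Set
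$$b=\lceil\epsilon k/2\rceil,\qquad\theta=\epsilon/16,\qquad q_i=\lfloor\theta r_i\rfloor.$$
Then $\sum_iq_i\le\epsilon mk/4\le bm/2$. The number of contents in a cache is an integer smaller than $(2+\epsilon)k+1$, so it is at most $\lceil(2+\epsilon)k\rceil$.

Since $q_i+1\ge\max\{1,\theta r_i\}\ge\theta(r_i+1)/2$,
$$\min\left\{1,\frac{u_i}{q_i+1}\right\}\le\frac2\theta\min\left\{1,\frac{u_i}{r_i+1}\right\}.\tag{6}$$
By Lemma 2, (6) and (1), the rate averaged over the batch and the placement is at most
$$C_0\cdot\frac{32}\epsilon\cdot\frac{20\,(4+\ln(10/\epsilon))}\epsilon\,R+6.$$
Some fixed placement does at least as well as this average. Letting $R\downarrow R^*(k)$ completes the proof. ∎

### C. Proof of Corollary 1

There are finitely many placements of whole contents. Equip each with its best matching for every batch. Its expected rate is then linear in the request distribution.

The given policy has expected rate at most $R$ throughout the closed convex hull of $\mathcal P$. By Theorem 2, each distribution in this hull admits a placement that satisfies the claimed bound. The minimax theorem gives one distribution over placements that satisfies it throughout the hull. ∎

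### D. Proof of Theorem 3

Choose $\delta$ and $b$ as in the proof of Theorem 2. Set $\theta=(1-\rho)\epsilon/16$ and $q_i=\lfloor\theta r_i\rfloor$, so that $\sum_iq_i\le(1-\rho)bm/2$. Each cache stores only its own list and its spare copies. This takes at most $\lceil(1+\epsilon)k\rceil$ contents.

Fix a batch. Leave the requests that are not misses where $\sigma_d$ puts them, and process the missed contents one at a time. For Content $i$, reveal the locations of its spare copies in turn. Whenever a copy lies in a currently idle cache, give that cache one of the misses for $i$. If the copies run out before all $u_i$ misses are placed, broadcast the content.

At least $(1-\rho)m$ caches are idle at every moment. At least $(1-\rho)bm/2$ of their spare slots hold no revealed copy. So, given the past, each newly revealed copy succeeds with probability at least $(1-\rho)/2$. Applying Markov's inequality to the waiting time for $u_i$ successes, Content $i$ is broadcast with probability at most
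$$\min\left\{1,\frac{2u_i}{(1-\rho)(q_i+1)}\right\}.$$
Sum over $i$, apply (6) and (1), and fix a placement that does at least as well as the average. ∎

### E. Proof of Theorem 4

**The system.** Let $w=4k$, and let $g$ be a large integer. There are $wg$ *shared* contents. A *type* is a set of $w$ shared contents, so there are $\ell=\binom{wg}{w}$ types. Each type has $k-1$ *private* contents of its own. There is also one *background* content.

Let $\mu=\ell^3$ and $m=\mu\ell$. For large $g$, there are fewer than $m$ contents so far. Add contents that are never requested until $n=m$.

In each time-slot, draw a set $H$ of $\ell$ *hot* contents as follows.

1. Choose disjoint sets $U$ and $G$ of shared contents, uniformly at random, with $|U|=w-1$ and $|G|=g$.
2. Call the $g$ types $U\cup\{i\}$, for $i\in G$, *special*. The hot content of the type $U\cup\{i\}$ is $i$.
3. For every other type, independently choose one of its private contents, uniformly at random, as its hot content.

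The $m$ requests are drawn i.i.d. and uniformly from the $\ell$ hot contents and the background content.

Let $E$ be the event that no content is requested more than $\mu$ times. Each of the $\ell+1$ counts is binomial with mean $\mu\ell/(\ell+1)\ge\mu/2$, and $\mu$ is $1+1/\ell$ times this mean. By the Chernoff bound,
$$\mathbb P(E^c)\le(\ell+1)e^{-\ell/6}.\tag{7}$$

**Part (a).** Allot $\mu$ caches to each type $J$. They store the $k-1$ private contents of $J$ and the XOR $\bigoplus_{i\in J}W_i$.

On $E$, assign the requests for each hot content to the caches of its type, and assign the background requests to the remaining caches. Broadcast the background content and $\bigoplus_{i\in U}W_i$. A cache of type $U\cup\{i\}$ recovers $W_i$ by adding this XOR to its own. Requests for private contents are served locally.

On $E^c$, broadcast all requested contents. The expected rate is at most $2+(\ell+1)\mathbb P(E^c)$, which is below $3$ for large $g$.

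**Part (b).** We first show that every set $A$ of fewer than $2(k-1)$ contents satisfies
$$\mathbb P(A\cap H=\emptyset)\ge\frac g\ell\cdot\frac{k^{-2k}}2.\tag{8}$$
The set $A$ contains all the private contents of at most one type. Let $J$ be this type, or any type if there is none. By symmetry, $J$ is special with probability $g/\ell$.

Given that $J$ is special, $G$ consists of one uniform element of $J$ and a uniform set of $g-1$ of the $w(g-1)$ other shared contents. So each shared content is hot with probability $1/w$. Hence $A\cap G=\emptyset$ with conditional probability at least $1-2k/w=1/2$.

Now condition on $U$ and $G$ as well. At most $2k$ types other than $J$ have a private content in $A$. Each of them that is not special picks a content outside $A$ with probability at least $1/k$, independently. This proves (8).

Consider any uncoded storage of size $2k-3$. Let $x_{iv}$ be the fraction of Content $i$ stored in cache $v$, and put $\gamma=1/(2k)$. The set $\{i:x_{iv}>1-\gamma\}$ has at most $(2k-3)/(1-\gamma)<2(k-1)$ elements. Call $v$ *stranded* if this set contains no hot content. By (8), the number $V$ of stranded caches satisfies
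$$\mathbb E[V]\ge\mu g\,k^{-2k}/2.\tag{9}$$

The system is fully loaded, so every cache is assigned a request. On $E$, the stranded caches are therefore assigned at least $V/\mu-1$ distinct hot contents. Choose one stranded cache for each of these contents, and call the resulting set $S_0$.

For any $S\subseteq S_0$, the contents assigned to $S$ are determined by the broadcast, all the other contents, and their own bits that are stored in $S$. Hence
$$R_d\ge|S|-\sum_{v,v'\in S}x_{\sigma_d(v'),v}.$$
Include each element of $S_0$ in $S$ independently with probability $p=\gamma/(4k)$. Each term with $v=v'$ is at most $1-\gamma$, and the other terms for a given $v$ sum to at most $2k$. Averaging over $S$ gives
$$R_d\ge|S_0|\,(p\gamma-2kp^2)=\frac{|S_0|}{32k^3}.$$
Since $V/\mu\le\ell$, (9) yields
$$\mathbb E[R_D]\ge\frac1{32k^3}\left(\frac{g\,k^{-2k}}2-1-\ell\,\mathbb P(E^c)\right).$$
By (7), this is $\Omega_k(g)$. Finally, $m=\ell^4\le(eg)^{16k}$, which proves (b). ∎

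## VI. Related Work

Our setting is Setting A of [1], with a general request distribution. Reddy, Moharir and Karamchandani [4] study unequal cache sizes. Hachem, Karamchandani, Moharir and Diggavi [3] restrict matching to clusters. For Poisson requests with Zipf popularity and load below $1/2$, they prove approximate optimality in certain ranges of small and large memory. To our knowledge, earlier work does not compare replication with all coded policies under arbitrary requests, and does not exhibit an unbounded coding gain under unrestricted matching. Replication with matching and a unicast server is studied in [5], [6].

Coded caching with fixed matching was introduced in [2] and analyzed for arbitrary popularity in [7]. Combining the broadcasts for several batches goes back to the cut-set bound of [2]. The converse of [8] uses different numbers of broadcasts for different popularity levels and links them by a Han-type entropy inequality. Step 1 of our converse follows that idea. Our groups, however, are determined by the code itself, through a minimization of the kind used for principal partitions of submodular functions [9].

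Part 1 of Chain Storage is the long chain of Jordan and Graves [10], applied to whole lists. The proof of Lemma 2 is a union bound over Hall violators, as in the analysis of cuckoo hashing [11], with additional work for arcs of unequal length. The XOR in Theorem 4 is the two-query decoder of the Hadamard code, familiar from private information retrieval [12]. Coded storage was shown to help small caches under fixed matching in [2], [13].

## VII. Conclusions

Under flexible matching, replication with $\lceil(2+\epsilon)k\rceil$ contents per cache matches every coded policy of storage $k$, up to a constant factor and an additive constant in the rate. This holds for every request distribution, and no storage factor below two has this property. When the load is bounded away from one, a storage factor of $1+\epsilon$ is enough.

Our constants are large, and the lists are derived from a coded policy, so we do not claim an efficient placement algorithm. We also do not determine the storage factor needed for a fixed i.i.d. popularity at full load, or settle the equal-storage Zipf case left open in [1].

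## Appendix

### Proof of Lemma 1

The case $t=0$ is trivial. Build the cycle by ordering the marked caches at random, and then inserting each other cache after a uniformly chosen cache that is already present.

The fraction of caches in the chosen arcs evolves as a Pólya urn started from $(t,s-t)$. If the insertions are continued forever, this fraction is a bounded martingale whose limit has the $\mathrm{Beta}(t,s-t)$ distribution. By Jensen's inequality, $\mathbb E[y^a]$ is at most the $a$-th moment of the limit. This moment is
$$\prod_{j=0}^{a-1}\frac{t+j}{s+j}=\prod_{j=t}^{s-1}\frac j{j+a}.$$
The two products give the two bounds. ∎

### Proof of Lemma 2

Let $s=\sum_iu_i$ be the number of misses, which is also the number of arcs. Assume $s\ge1$, and put $L_0=1000\cdot8^8$.

For each missed content, let $L_i=\lfloor q_i/u_i\rfloor$. Give each of its misses $L_i$ spare copies of its own. This division, and the two removals below, are fixed without looking at the placement. Define
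$$\Psi=\sum_{i:u_i\ge1}\frac1{L_i+1}\le\sum_i\min\left\{1,\frac{u_i}{q_i+1}\right\}.$$
Let $L$ be an integer median of the numbers of copies owned by the $s$ misses. Thus at least $s/2$ misses own at least $L$ copies, and at least $s/2$ own at most $L$.

**Creating slack.** We broadcast two sets of contents and remove their misses.

First, broadcast every missed content with $L_i<L_0$. There are at most $L_0\Psi$ of these. If $L<L_0$, this removes at least $s/2$ misses.

Second, suppose that $L\ge L_0$, and let $n'$ be the number of missed contents with $L_i\le L$. Among these, broadcast the $\lceil L_0n'/L\rceil$ contents with the largest $u_i$. Since $n'\le(L+1)\Psi$, there are at most $2L_0\Psi+1$ of them. They account for at least $L_0s/(2L)$ misses. In this case, also let each remaining miss keep at most $L$ of its copies.

Every remaining miss owns at least $L_0$ copies. Join it to the arcs that contain these copies. Let $\Delta$ be the number of misses left unmatched by a maximum matching. Broadcasting their contents costs at most $\Delta$. It therefore suffices to prove that $\mathbb E[\Delta]\le5$, which gives the lemma with $C_0=3L_0$.

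If $\Delta\ge1$, choose a set $N$ of remaining misses with $|N|-|\Gamma(N)|=\Delta$. Put $t=|N|$, so that $\Delta\le t$. We bound the contribution to $\mathbb E[\Delta]$ from three ranges of $t$. In each range we use the following fact: given the cycle, $a$ specified copies all lie in a specified fraction $y$ of the caches with probability at most $y^a$.

**Case 1: $t\le s/1000$.** Some $t$ misses have all their copies in some $t$ arcs. By Lemma 1 with $a=3t$, this has probability at most
$$\binom st^2\left(\frac{4t}s\right)^{3t}\le\left(\frac{64e^2t}s\right)^t\le2^{-t}.$$
The contribution is at most $\sum_{t\ge1}t2^{-t}=2$.

**Case 2: $s/1000<t\le7s/8$.** There are at most $4^s$ pairs consisting of a set of misses and an equally large set of arcs. By Lemma 1 with $a=L_0t$, this case has probability at most
$$4^s(1000/L_0)^{s/8}=2^{-s}.$$
The contribution is at most $s2^{-s}\le1$.

**Case 3: $t>7s/8$.** More than half of the misses remain, so $L\ge L_0$. Let $S$ be the set of arcs outside $\Gamma(N)$, and let $j=|S|=s-t+\Delta$. Then
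$$j\ge\Delta,\qquad j\ge s-t\ge\frac{L_0s}{2L}.\tag{10}$$

Let $N'$ be the set of remaining misses outside $N$, so that $|N'|\le j$. Every miss in $N'$ owns a copy in $S$. Otherwise, adding it to $N$ would increase $|N|-|\Gamma(N)|$.

At least $3s/8$ misses in $N$ own exactly $L$ copies. So $N$ owns at least $2a$ copies, where $a=\lceil Ls/8\rceil$. All of them lie outside $S$.

Fix $S$ and $N'$, which also fixes $N$. Condition on the cycle, and let $y$ be the fraction of caches in $S$. Reveal $2a$ specified copies owned by $N$. Then reveal one copy for each miss in $N'$, taking a union bound over the at most $L^{|N'|}$ choices of these copies. At least half of the spare slots are always empty, so each of the latter copies falls in $S$ with conditional probability at most $2y$. The event just described thus has probability at most
$$(1-y)^{2a}(2Ly)^{|N'|}.$$

Next sum over $N'$. We have
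$$\sum_{l\le j}\binom sl(2Ly)^l\le16^j\left(1+\frac{Ly}8\right)^s\le16^je^{ay}.$$
Since $(1-y)e^y\le1$, the total for a fixed $S$ is at most $16^j(1-y)^a$.

Lemma 1, applied to the $s-j$ arcs outside $S$, gives $\mathbb E[(1-y)^a]\le(8/L)^j$. Summing over all $S$ of size $j$ and using (10), the probability of Case 3 with this value of $j$ is at most
$$\left(\frac{es}j\right)^j\left(\frac{128}L\right)^j\le\left(\frac{256e}{L_0}\right)^j\le2^{-j}.$$
The contribution is at most $\sum_{j\ge1}j2^{-j}=2$.

Adding the three cases gives $\mathbb E[\Delta]\le5$. ∎
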